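# CROWN Against Exact Verification: Optimal Certificates Under Small Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear bound propagation is the standard inexpensive way to certify neural networks. Lyu et al. proved that CROWN exactly solves the linear program built from its own two lines per neuron. That program describes a network whose neurons may err anywhere between the two lines. We cut the permitted error to an arbitrary fraction $\eta$ of this band and compare CROWN with the *exact* solution of the resulting nonconvex problem. The case $\eta=1$ is the theorem of Lyu et al. For convex activations and parallel lines, the worst-case loss in the length of the output interval is exactly $\eta^{-2}$, whatever the depth, width and weights. We then define the tolerance without reference to CROWN. On every $m$-layer ReLU network, CROWN certifies at least $\eta^{m-1}$ times the exact robust radius under this tolerance. Unless P = NP, no polynomial-time verifier improves either exponent of $\eta$.

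## 1 Introduction

Small input perturbations can change the prediction of a neural network (Szegedy et al. 2014). Attacks give upper bounds on the smallest harmful perturbation, and verifiers give lower bounds. Exact verification is NP-hard (Katz et al. 2017), and so is approximating the minimum $l_1$ distortion within a logarithmic factor (Weng et al. 2018). Practical verifiers therefore relax the activations, either in a linear program (LP) (Wong and Kolter 2018; Salman et al. 2019) or in the closed-form passes of Fast-Lin (Weng et al. 2018) and CROWN (Zhang et al. 2018).

Lyu et al. (2020) connected the two approaches. They proved that CROWN attains the LP optimum if the LP has one line on each side of each neuron, these lines are CROWN's, and both methods are self-consistent. Tjandraatmadja et al. (2020) state a version for multivariate bounding functions. With iteratively optimized parameters, bound propagation reaches the triangle LP for ReLU networks (Xu et al. 2021; Wang et al. 2021), and optimizable lines are now available for general activations (Kern et al. 2026).

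All of these optimality results compare one convex relaxation with another. Less is known about exact verification as the benchmark. Zhu et al. (2020) give sufficient conditions for Fast-Lin and CROWN to be exact, and Tang (2022) gives additive error bounds that depend on the weights. Mao, Zhang and Vechev (2024) show that the ratio of the relaxed output interval to the exact one is unbounded, even for multi-neuron relaxations.

We show that a small tolerance at the nonlinear neurons makes this ratio bounded. Weakening a decision problem by a numerical tolerance is an idea from $\delta$-complete decision procedures (Gao, Avigad and Clarke 2012). Here it leads to two contributions.

1. We extend the theorem of Lyu et al. from the one-line LP to exact verification with any fraction $\eta\in(0,1]$ of the LP's slack. This bounds the advantage of every verifier that respects the tolerance, including multi-line, multi-neuron, semidefinite and mixed-integer methods.
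2. We remove the sharing of lines and pre-activation bounds, and obtain a guarantee on the certified radius that is independent of width, input dimension and weights.

For both results we prove matching hardness in the exponent of $\eta$.

## 2 Backgrounds

**Definitions.** An $m$-layer network, $m\ge2$, has pre-activations $\mathbf z^{(k)}=\mathbf W^{(k)}\mathbf a^{(k-1)}+\mathbf b^{(k)}$ and activations $\mathbf a^{(k)}=\sigma(\mathbf z^{(k)})$ for $k\le m-1$. The function $\sigma$ is continuous. The input $\mathbf a^{(0)}=\mathbf x$ lies in the $l_p$ ball $\mathbb B_p(\mathbf x_0,\epsilon)$, and $1/p+1/q=1$.

A *state* of depth $k$ is a vector $v=(\mathbf x,\mathbf a^{(1)},\dots,\mathbf a^{(k)})$. We index hidden neurons by a single letter $j$. For $j$ in layer $k$, the pre-activation $z_j$ is an affine function of the state of depth $k-1$. The quantity to be bounded is an affine function $f$ of the state of depth $m-1$, such as an output or a classification margin. For a compact set $S$ of states, put
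$$\operatorname{wid}(f,S)=\max_S f-\min_S f .$$

**The LP problem.** Neuron $j$ has an interval $[l_j,u_j]$ and two lines with $L_j\le\sigma\le U_j$ on that interval. Starting from $P_0=\mathbb B_p(\mathbf x_0,\epsilon)$, define
$$P_k=\{(v,\mathbf a): v\in P_{k-1},\ L_j(z_j(v))\le a_j\le U_j(z_j(v))\text{ for all } j \text{ in layer }k\},$$
and let $P=P_{m-1}$. The one-line LP minimizes or maximizes $f$ over $P$, subject to $l_j\le z_j\le u_j$.

**CROWN Solutions.** CROWN eliminates the layers from last to first. It replaces each $a_j$ by $L_j(z_j)$ or $U_j(z_j)$ according to the sign of its coefficient, and finishes with Hölder's inequality. We write $\gamma^L$ and $\gamma^U$ for the resulting bounds on $f$. Two rules for the lines will be used.

- *Parallel lines*, for convex $\sigma$. Here $U_j$ is the chord and $L_j=U_j-G_j$, where $G_j=\max_{[l_j,u_j]}(U_j-\sigma)$. For ReLU this is Fast-Lin.
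- *Default lines*, for ReLU. If $l_j<0<u_j$, then $U_j$ is the chord and $L_j(z)=\alpha z$, with $\alpha=1$ if $u_j\ge|l_j|$ and $\alpha=0$ otherwise.

Under both rules, $L_j=U_j=\sigma$ whenever $\sigma$ is affine on the interval.

## 3 Relation Between Exact Verification and CROWN Solutions

CROWN is run in its usual form throughout.

**Condition 1 (Self-consistency).** One pair of lines per neuron is used in all bound computations, and $[l_j,u_j]$ is the interval that CROWN computes for $z_j$ with these lines.

We recall the known result and its short proof.

**Lemma 1 (Lyu et al. 2020, Theorem 1).** *Under Condition 1, $[l_j,u_j]=z_j(P_{k-1})$ for each $j$ in layer $k$, and $[\gamma^L,\gamma^U]=f(P)$. Moreover, for $v\in P_k$, the minimum and maximum of $f$ over the extensions of $v$ in $P$ are the affine functions $f^L_k(v)$ and $f^U_k(v)$ obtained by back-substitution down to layer $k$.*

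*Proof.* Suppose the intervals of layers $1,\dots,k$ are as claimed. For $i\le k$, the fibre of $P_i$ over any point of $P_{i-1}$ is then a nonempty box. Optimizing an affine function over this box is exactly one step of back-substitution. Hence CROWN optimizes affine functions exactly over $P_k$, which gives the intervals of layer $k+1$. The other claims follow in the same way. ∎

The interval constraints are therefore redundant, and the LP is the exact verification problem for a network whose neurons may take any value between their lines. We now shrink this freedom toward the graph of $\sigma$.

**Definition 1.** For $0<\eta\le1$, let $S^\eta$ be the set of states with $\mathbf x\in\mathbb B_p(\mathbf x_0,\epsilon)$ and, at every neuron,
$$(1-\eta)\sigma(z_j)+\eta L_j(z_j)\ \le\ a_j\ \le\ (1-\eta)\sigma(z_j)+\eta U_j(z_j). \tag{1}$$
Let $S^\eta_+$ be the subset in which also $a_j\ge\sigma(z_j)$ at every neuron.

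By induction over the layers, $S^\eta_+\subseteq S^\eta\subseteq S^1=P$. For $\eta<1$ these sets are in general nonconvex. As $\eta\to0$ they shrink to the states of the original network.

**Theorem 1.** *Under Condition 1, every affine $f$ satisfies*
$$\operatorname{wid}(f,S)\ \le\ \gamma^U-\gamma^L\ \le\ R\cdot\operatorname{wid}(f,S)$$
*in each of the following cases.*

- *(a) The activation and the lines are arbitrary, $S=S^\eta$, and $R=(2/\eta-1)^{m-1}$.*
- *(b) The activation is convex, the lines are parallel, $S=S^\eta$, and $R=\eta^{-2}$.*
- *(c) The activation is convex, the lines are parallel, $S=S^\eta_+$, and $R=2m/\eta^{2}$.*

*In cases (b) and (c), $S$ contains a translate of $R^{-1}P$.*

The proof is in Sections A.1 and A.2. Since $f(S)\subseteq[\gamma^L,\gamma^U]$, we also obtain the one-sided estimate
$$0\le \min_S f-\gamma^L\le(R-1)\operatorname{wid}(f,S).$$
At $\eta=1$, case (a) has $R=1$ and is the theorem of Lyu et al.

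Any verifier whose answer is valid on $S$ returns an interval at least $1/R$ times as long as CROWN's, regardless of its running time. In case (c) the tolerance stays inside the convex hull of each neuron's graph. That case therefore covers an unmodified LP with any number of lines on the same intervals, as well as much tighter nonconvex formulations.

## 4 Certified Radii Without Shared Lines

The tolerance in (1) is measured by CROWN's own band. We next measure it by the network alone, so that the competing verifier shares nothing with CROWN. Assume that $\sigma$ is Lipschitz. Let $v^0$ be the state of the original network at $\mathbf x_0$, with pre-activations $z^0_j$ and activations $a_j^0$.

**Definition 2.** Put $T_0=\mathbb B_p(\mathbf x_0,\epsilon)$. Given $T_{k-1}$, define for each $j$ in layer $k$
$$w_j=\max_{v\in T_{k-1}}|z_j(v)-z^0_j|,\qquad r_j=\eta w_j .$$
Let $\Delta_j$ be the supremum minus the infimum of the difference quotients of $\sigma$ on the window $[z_j^0-r_j,\,z_j^0+r_j]$, with $\Delta_j=0$ if $r_j=0$. Set
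$$T_k=\{(v,\mathbf a): v\in T_{k-1},\ |a_j-\sigma(z_j(v))|\le r_j\Delta_j\text{ for all } j \text{ in layer }k\},$$
and write $T^\eta(\epsilon)=T_{m-1}$.

For ReLU, a neuron is exact unless $z_j^0$ is closer to the kink than $\eta$ times its swing $w_j$. In that case it may err by $\eta w_j$. The sets $T^\eta(\epsilon)$ increase with $\epsilon$, and $\eta=0$ gives the original network.

Call a line *touching* if it meets the graph of $\sigma$ over $[l_j,u_j]$ and, when $l_j<u_j$, its slope lies between the infimum and supremum of the difference quotients there. Chords and tangents are touching. So are all the lines searched by FROWN, the optimizer of Lyu et al., for ReLU, Sigmoid and Tanh.

**Theorem 2.** *Let $0<\eta\le1$, and run CROWN under Condition 1 at radius $c^{m-1}\epsilon$, where*

- *$c=\eta/2$ for a Lipschitz activation with touching lines, or*
- *$c=\eta$ for ReLU with default or parallel lines.*

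*Then the set $P$ of this run is contained in $T^\eta(\epsilon)$. In particular, if $f>0$ on $T^\eta(\epsilon)$, then CROWN certifies $f>0$ at every radius up to $c^{m-1}\epsilon$.*

The proof is in Section A.3. Let $\epsilon_\eta$ be the supremum of the radii at which all classification margins are positive on $T^\eta(\epsilon)$. Then $\epsilon_0$ is the true minimum distortion, and for ReLU networks
$$\eta^{m-1}\epsilon_\eta\ \le\ \epsilon_{\mathrm{CROWN}}\ \le\ \epsilon_0 .$$
Thus a certificate that survives tolerance $\eta$ has radius at most $\eta^{-(m-1)}$ times CROWN's, however it was obtained. None of the three hypotheses of Lyu et al. is imposed on the competing method.

## 5 Worst-Case Results

We first show that the analysis of CROWN is sharp.

**Theorem 3.** *Fix $0<\eta<1$ and $1\le p\le\infty$. Consider the supremum of $(\gamma^U-\gamma^L)/\operatorname{wid}(f,S^\eta)$ over $m$-layer ReLU networks.*

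- *(a) With parallel lines and $m\ge3$, it equals $\eta^{-2}$.*
- *(b) With default lines, it is at least $\eta^{-(m-1)}$.*

So the constant in Theorem 1(b) is exact, and the exponent in Theorem 1(a) cannot be lowered.

The next result concerns all efficient algorithms. A verifier is *sound* if its answers are correct for the original network.

**Theorem 4.** *Assume P ≠ NP, and consider ReLU networks with $p=\infty$, fixed depth $m$ and fixed rational $\eta>0$.*

- *(a) There are absolute constants $c_0,\eta_0>0$ with the following property. For $m\ge5$ and $\eta\le\eta_0$, no sound polynomial-time verifier always returns an interval of length at most $c_0\eta^{-2}\operatorname{wid}(f,S^\eta)$, where $S^\eta$ is defined by parallel lines.*
- *(b) For $m\ge2$ and $\eta\le1/6$, no sound polynomial-time verifier certifies $f>0$ at radius $2^m\eta^{m-1}\epsilon$ whenever $f>0$ on $T^\eta(\epsilon)$.*

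The proofs are in Sections A.4 and A.5.

### Discussion

Among polynomial-time verifiers, the closed-form bound is optimal up to an absolute constant in Theorem 1(b), and up to $2^m$ in the ReLU case of Theorem 2. We do not know whether this last gap can be closed.

The guarantees are relative to the tolerant network. Its errors are chosen adversarially and independently at each neuron, so a wide network can be much less robust with them than without them. Some such allowance is unavoidable: letting $\eta\to0$ in Theorem 4 rules out any constant factor at $\eta=0$.

The guarantees do not hold for every inexpensive verifier. For $f=\mathrm{ReLU}(x+B)-\mathrm{ReLU}(x+B)+1$, with $x_0=0$ and $B$ large, both neurons are exact in both of our models. Interval arithmetic nevertheless fails at radius $1/2$.

## 6 Conclusion

We have extended the optimality of CROWN from a single linear program to exact verification under an arbitrarily small tolerance. The loss is independent of width and weights, and for parallel lines it is also independent of depth. For both output intervals and certified radii, the dependence on the tolerance is the best possible in polynomial time unless P = NP.

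## Appendix

### A.1 Proof of Theorem 1(a)

The first inequality of Theorem 1 follows in all cases from $S\subseteq P$ and Lemma 1.

Let $S_k\subseteq P_k$ be the set of states of depth $k$ that satisfy (1), and put
$$W_k=\max_{S_k}f_k^U-\min_{S_k}f_k^L .$$
Then $W_{m-1}=\operatorname{wid}(f,S^\eta)$ and $W_0=\gamma^U-\gamma^L$. Lemma 1 gives $f_k^L\le f_k^U$ on $P_k$, so each of these two functions oscillates by at most $W_k$ on $S_k$.

Fix $v\in S_{k-1}$. Let $B$ be the fibre of $P_k$ over $v$, and let $\mathbf s=\sigma(\mathbf z^{(k)}(v))\in B$. The fibre of $S_k$ over $v$ is $B'=(1-\eta)\mathbf s+\eta B$.

Let $D$ be the oscillation of the affine function $g=f_k^U(v,\cdot)$ on $B$. Its oscillation on $B'$ is $\eta D$, so $D\le W_k/\eta$. Therefore
$$f^U_{k-1}(v)=\max_B g=\max_{B'}g+(1-\eta)\Big(\max_Bg-g(\mathbf s)\Big)\le\max_{S_k}f_k^U+\frac{1-\eta}{\eta}W_k .$$
The symmetric estimate holds for $f^L_{k-1}$. Together they give $W_{k-1}\le(2/\eta-1)W_k$, and iterating proves the claim. ∎

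### A.2 Proof of Theorem 1(b) and (c)

**Coordinates.** We use the standard description of parallel lines by one independent variable per neuron (Singh et al. 2018; Zhu et al. 2020). A neuron with $G_j=0$ is affine and needs no variable. For every other neuron put
$$\xi_j=\frac{U_j(z_j)-a_j}{G_j},\qquad y_j=\frac{z_j-l_j}{u_j-l_j},\qquad h_j(y_j)=\frac{U_j(z_j)-\sigma(z_j)}{G_j}.$$
The state is an affine function of $(\mathbf x,\xi)$. In these coordinates, $P$ is the product of the input ball with one interval $[0,1]$ per variable.

Each $h_j$ is concave on $[0,1]$, vanishes at both ends, and has maximum $1$. The constraints on neuron $j$ become
$$\xi_j\in(1-\eta)h_j(y_j)+[0,\eta]\ \text{ for }S^\eta,\qquad \xi_j\in[(1-\eta)h_j(y_j),\,h_j(y_j)]\ \text{ for }S^\eta_+ . \tag{2}$$

Put $\delta=1/R$. Layer by layer, we choose intervals $I_j$ of length $\delta$ such that $\mathbb B_p(\mathbf x_0,\delta\epsilon)\times\prod_jI_j$ satisfies (2). This product is a translate of $\delta P$, so the theorem will follow.

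**Lemma 2.** *Let $0\le\mu\le(1-\delta)/2$, and let $j$ be in layer $k$. Suppose $\mathbf x$ ranges over $\mathbb B_p(\mathbf x_0,\delta\epsilon)$, and each $\xi_i$ in an earlier layer ranges over an interval $I_i\subseteq[\mu,1-\mu]$ of length $\delta$. Then the minimum $g$ and maximum $H$ of $h_j(y_j)$ satisfy*
$$g\ge\mu,\qquad g\ge\frac{\mu}{\mu+\delta}H,\qquad H\le1 .$$

*Proof.* By Lemma 1, $y_j$ has range exactly $[0,1]$ on $P_{k-1}$. Hence
$$y_j=\tfrac12+\mathbf c^\top(\mathbf x-\mathbf x_0)+\sum_ic_i\big(\xi_i-\tfrac12\big),\qquad 2\epsilon\|\mathbf c\|_q+\sum_i|c_i|=1 .$$
On the smaller product, $y_j$ thus ranges over an interval $J$ of length $\delta$. Since $\delta\le1-2\mu$,
$$|y_j-\tfrac12|\le\delta\epsilon\|\mathbf c\|_q+(\tfrac12-\mu)\sum_i|c_i|\le\tfrac12-\mu ,$$
so $J\subseteq[\mu,1-\mu]$.

Concavity gives $h_j(y)\ge\min(y,1-y)$, and hence $g\ge\mu$. For $y<y'$ in $J$, it also gives
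$$h_j(y)\ge\frac{y}{y'}h_j(y')\ge\frac{\mu}{\mu+\delta}h_j(y').$$
The case $y>y'$ is symmetric. ∎

The intersection of two intervals contains an interval of length $\delta$ if each right endpoint exceeds each left endpoint by at least $\delta$. We check these four inequalities in each case.

**Case (b).** Here $\delta=\eta^2$. Take $\mu=\eta-\eta^2$, so that $1-2\mu-\delta=(1-\eta)^2\ge0$. Suppose the intervals of the earlier layers lie in $[\mu,1-\mu]$. Lemma 2 gives $H-g\le\delta/(\mu+\delta)=\eta$.

We choose $I_j$ inside
$$[(1-\eta)H,\ (1-\eta)g+\eta]\ \cap\ [\mu,1-\mu].$$
This is possible because
$$\eta-(1-\eta)(H-g)\ge\delta,\qquad (1-\eta)g+\eta-\mu\ge\delta,$$
$$1-\mu-(1-\eta)H\ge\delta,\qquad 1-2\mu\ge\delta .$$
The first interval enforces (2). The second preserves the induction hypothesis with the same $\mu$, which is why depth does not enter.

**Case (c).** Here $\delta=\eta^2/(2m)$. Put $\mu_k=\eta/2-(k+1)\delta$ for $0\le k\le m-1$. These numbers decrease and lie in $[0,(1-\delta)/2]$. We place the intervals of layer $k$ in $[\mu_k,1-\mu_k]$.

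For $j$ in layer $k\le m-1$, apply Lemma 2 with $\mu=\mu_{k-1}$. We have
$$\eta(\mu+\delta)=\big(m-(k-1)\eta\big)\delta\ge2\delta,$$
that is, $\eta\mu-(1-\eta)\delta\ge\delta$. In particular $\mu>0$.

We choose $I_j$ inside $[(1-\eta)H,\,g]\cap[\mu_k,1-\mu_k]$. The first required inequality is
$$g-(1-\eta)H\ \ge\ \frac g\mu\big(\eta\mu-(1-\eta)\delta\big)\ \ge\ \delta .$$
The other three are
$$g-\mu_k\ge\mu-\mu_k=\delta,\qquad 1-\mu_k-(1-\eta)H\ge\eta-\mu_k\ge\delta,\qquad 1-2\mu_k\ge\delta .$$
This enforces (2) and completes the induction. ∎

### A.3 Proof of Theorem 2

The sets $P_k$ refer to CROWN's run at radius $c^{m-1}\epsilon$, and the sets $T_k$ refer to radius $\epsilon$. Put $\lambda_k=c^{\,k-(m-1)}\ge1$. We prove by induction that
$$v^0+\lambda(P_k-v^0)\subseteq T_k\qquad\text{for all }1\le\lambda\le\lambda_k , \tag{3}$$
where $v^0$ is truncated to depth $k$. The case $k=m-1$, $\lambda=1$ is the asserted inclusion. The statement about certificates then follows from Lemma 1 and the monotonicity of $T^\eta(\epsilon)$.

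For $k=0$, (3) is an inclusion of balls. Assume it for $k-1$, fix $j$ in layer $k$, and drop the index $j$. Let $\rho=\max_{P_{k-1}}|z-z^0|$. By Lemma 1,
$$z^0\in[l,u]\subseteq[z^0-\rho,z^0+\rho].$$
The induction hypothesis at $\lambda_{k-1}$ gives $\lambda_{k-1}\rho\le w$. Hence $\lambda\rho\le cw\le r$ for $1\le\lambda\le\lambda_k$.

Take a point of $P_k$ with values $z$ and $a$ at this neuron, and put $d=z-z^0$. Since $\lambda_k\le\lambda_{k-1}$, the earlier coordinates of the dilated point lie in $T_{k-1}$. It remains to show that
$$E=a^0+\lambda(a-a^0)-\sigma(z^0+\lambda d)\quad\text{satisfies}\quad|E|\le r\Delta .$$
If $\rho=0$, then $d=0$ and $a=a^0$, so $E=0$. Assume $\rho>0$.

**Lipschitz activations.** Let $s$ be the midpoint of the range of difference quotients on the window. For a function $\phi$, write $\tilde\phi(t)=\phi(t)-a^0-s(t-z^0)$. Then $\tilde\sigma$ vanishes at $z^0$ and is $(\Delta/2)$-Lipschitz on the window.

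For a touching line $\Lambda$, the line $\tilde\Lambda$ has slope at most $\Delta/2$ in absolute value and agrees with $\tilde\sigma$ at a point of $[l,u]$. So $|\tilde\Lambda(z)|\le(\Delta/2)(\rho+2\rho)$. Since $a$ lies between two such lines,
$$|a-a^0-sd|\le\tfrac32\Delta\rho .$$
It follows that
$$|E|=\big|\lambda(a-a^0-sd)-\tilde\sigma(z^0+\lambda d)\big|\le2\Delta\lambda\rho . \tag{4}$$
With $c=\eta/2$ we have $\lambda\rho\le r/2$, and so $|E|\le r\Delta$.

**ReLU.** Now $c=\eta$. If $\Delta=0$, then (4) gives $E=0$. Otherwise $\Delta=1$, and it suffices to show $|E|\le\lambda\rho$.

Write $d_+=\max(d,0)$. Since ReLU is convex, nondecreasing and 1-Lipschitz, and $\lambda\ge1$,
$$\lambda(\sigma(z)-a^0)\le\sigma(z^0+\lambda d)-a^0\le\lambda d_+ .$$
So it is enough to prove
$$a-\sigma(z)\le\rho\qquad\text{and}\qquad d_++a^0-a\le\rho .$$
If $l\ge0$ or $u\le0$, then $a=\sigma(z)$ and $a-a^0\in\{d,0\}$, and both inequalities hold.

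Suppose $l<0<u$. Then $|z^0|\le\rho$, and $M:=\min(|l|,u)\le\rho$. The chord exceeds $\sigma$ by at most $M$, which gives the first inequality.

For the second, both rules have a lower line $\alpha z$ with $0\le\alpha\le1$, $\alpha|l|\le M$ and $(1-\alpha)u\le M$. As $a\ge\alpha z$, the quantity $d_++a^0-a$ is at most the largest of
$$-\alpha z,\qquad(1-\alpha)z,\qquad(1-\alpha)z^0-\alpha d,\qquad(1-\alpha)d-\alpha z^0 .$$
Each of these is at most $\rho$. ∎

### A.4 Proof of Theorem 3

Take $\mathbf x_0=0$ and $\epsilon=1$. Any affine quantity can be carried to later layers by a ReLU with a large positive bias. Such a neuron is exact both in $P$ and in $S^\eta$. This also lets us increase the depth.

For $p<\infty$ put $\mathbf s=\mathbf x\in\mathbb R^n$. For $p=\infty$ put $\mathbf s=\mathbf H\mathbf x/n$, with $\mathbf H$ an $n\times n$ Hadamard matrix. Each $s_i$ has range $[-1,1]$, and $\frac1n\sum_i|s_i|\le\beta$ on the ball. Here $\beta=n^{-1/p}$ in the first case and $\beta=n^{-1/2}$ in the second. Take $n$ so large that $\eta+\beta<1$.

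**(a)** We use the following gadget. Let $y$ be affine with range $[0,1]$ on $P$, and let $0<\omega<1$. The neuron $\mathrm{ReLU}(y-\omega)$ has
$$h(y)=\min\Big(\frac y\omega,\frac{1-y}{1-\omega}\Big).$$
Its variable $\xi$ is an affine function of $y$ and the neuron's output, so it is available to the next layer. On $P$, it ranges over $[0,1]$ independently of the earlier variables. On $S^\eta$ it obeys (2), and in the original network $\xi=h(y)$.

In layer 1, apply the gadget to each $(1+s_i)/2$ with $\omega=1/2$, so that $h=1-|s_i|$. The quantity $Y=1-\frac1n\sum_i\xi_i$ has range $[0,1]$ on $P$ and lies in $[0,\eta+\beta]$ on $S^\eta$.

In layer 2, apply the gadget to $Y$ with $\omega=\eta+\beta$, and set $f=\xi-(1-\eta)Y/\omega$. On $S^\eta$ we have $h(Y)=Y/\omega$, so $f\in[0,\eta]$. On $P$, the width of $f$ is $1+(1-\eta)/\omega$, which tends to $1/\eta$ as $n\to\infty$. With Theorem 1(b), this proves (a).

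**(b)** Let layer 1 consist of the neurons $a_i^\pm=\mathrm{ReLU}(\pm s_i-\frac12)$. Their default lines are $0$ and $(1\pm s_i)/4$. Hence $Y_1=\frac2n\sum_i(a_i^++a_i^-)$ has range $[0,1]$ on $P$. The two true activations for index $i$ sum to at most $|s_i|/2$, so $0\le Y_1\le\eta+\beta$ on $S^\eta$.

Fix $\omega$ with $\max(\frac12,\eta+\beta)<\omega<1$, and put $Y_{k+1}=\mathrm{ReLU}(Y_k-\omega)/(1-\omega)$. The default lines give $0\le Y_{k+1}\le Y_k$, so every $Y_k$ has range $[0,1]$ on $P$.

On $S^\eta$ we have $Y_k<\omega$ by induction, so (1) gives $0\le Y_{k+1}\le\eta Y_k$. For $f=Y_{m-1}$, the ratio is therefore at least $\eta^{-(m-2)}/(\eta+\beta)$. Let $n\to\infty$. ∎

### A.5 Proof of Theorem 4

In both reductions $\mathbf x_0=0$, and there is one input coordinate per vertex of a graph.

**(a)** There are rational constants $0<c_1<c_2<1$ for which it is NP-hard to decide whether the maximum cut of a multigraph contains at least a fraction $c_2$ of the edges (YES) or at most a fraction $c_1$ (NO) (Håstad 2001). Put
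$$\omega=\frac{c_1+c_2}2,\qquad\theta=\frac{c_2-c_1}2,\qquad\eta_0=\frac\theta4,$$
and take $\epsilon=1$. We build four hidden layers with the gadget of Section A.4.

1. For each edge $\{i,i'\}$, apply the gadget to $(2+x_i-x_{i'})/4$ with parameter $1/2$. Let $Y$ be one minus the average of the resulting variables. Its range on $P$ is $[0,1]$. In the original network, $Y$ is the average of $|x_i-x_{i'}|/2$. By convexity, its maximum on the cube is the maximum cut fraction.
2. Apply the gadget to $Y$ with parameter $\omega$, and put $s=\xi-Y/\omega$. Its range on $P$ is $[-1/\omega,1]$.
3. Add the neuron $\mathrm{ReLU}(s)$. Its function $h$ equals $1-\max(s,-\omega s)$. Let $Y'$ be one minus its variable. The range of $Y'$ on $P$ is $[0,1]$.
4. Apply the gadget to $Y'$ with parameter $2\eta$, and put $f=\xi'-Y'/(2\eta)$, where $\xi'$ is the new variable.

In a NO instance, (2) gives the following successive bounds on $S^\eta$:
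$$0\le Y\le c_1+\eta\le\omega,\qquad|s|\le\eta,\qquad0\le Y'\le2\eta,\qquad|f|\le\eta .$$
Hence $\operatorname{wid}(f,S^\eta)\le2\eta$.

In a YES instance, evaluate the original network at a vertex of the cube that encodes a maximum cut. This gives successively
$$Y\ge c_2,\qquad s\le-\theta/\omega,\qquad Y'\ge\theta,\qquad f\le1-\frac\theta{2\eta}\le-\frac\theta{4\eta}.$$
At $\mathbf x=0$ we have $f=0$. So every sound interval has length at least $\theta/(4\eta)$.

With $c_0=\theta/9$, a verifier as in the statement would return a shorter interval on every NO instance. It would therefore distinguish the two cases.

**(b)** It is NP-hard to decide whether a simple graph on $n$ vertices has a cut with at least $K$ edges (Garey, Johnson and Stockmeyer 1976). Clipping and penalty terms, which we use below, are standard tools in such reductions.

Each of the first $m-2$ hidden layers applies the map
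$$t\mapsto\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t-1)-1$$
to every coordinate, which clips it to $[-1,1]$. Let $\mathbf g$ be the result, with $\mathbf g=\mathbf x$ if $m=2$. The last hidden layer computes
$$f=K-\tfrac12-\sum_{\{i,i'\}\text{ edge}}\big(|g_i-g_{i'}|-1\big)_++n\sum_i\big(|g_i|-1\big)_+ ,$$
using the identity $(|t|-1)_+=\mathrm{ReLU}(t-1)+\mathrm{ReLU}(-t-1)$.

Every degree is below $n$, so clipping $\mathbf g$ to the cube does not increase $f$. On the cube, the edge sum is convex, and at each vertex it equals the size of the corresponding cut. Hence
$$\min_{\mathbf g\in\mathbb R^n}f=K-\tfrac12-(\text{maximum cut size}).$$
If a cut of size at least $K$ exists, the original network has $f<0$ at a point of the unit ball.

Suppose no such cut exists, and take $\epsilon=2^{-m}\eta^{-(m-1)}$. If the coordinates entering a clipping layer are bounded by $w$ in absolute value, each of its neurons errs by at most $\eta w$. The outgoing coordinates are then bounded by $1+2\eta w$. Since $\eta\le1/6$, on $T^\eta(\epsilon)$ we get
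$$\|\mathbf g\|_\infty\le\frac1{1-2\eta}+(2\eta)^{m-2}\epsilon\le\frac1{4\eta}+\frac1{4\eta}=\frac1{2\eta}.$$
Every neuron of the last hidden layer thus has $z_j^0=-1$ and $w_j\le1/\eta$. So $\Delta_j=0$, and this layer is exact. It follows that $f\ge\frac12$ on $T^\eta(\epsilon)$.

Finally, $2^m\eta^{m-1}\epsilon=1$. A verifier as in the statement would certify radius $1$ exactly when the graph has no cut of size at least $K$, and would thus decide an NP-hard problem. ∎
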